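# Forcing Pattern Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephan, Yoshinaka and Zeugmann proved that consistent, conservative and class-preserving learning of the non-erasing pattern languages is *NP*-hard over an infinite alphabet. Their reduction forces every such learner to conjecture a prescribed pattern after two examples. The present paper asks which patterns can be forced by few examples when the alphabet is finite. It is shown that no pattern with many variables can: if $m$ words over $q\ge 2$ letters force a pattern of length $n$, then it has at most $(q\log n)^{O(1)}(\log m)^3$ variables, however long the words are. Consequently, over a fixed alphabet, the response of a forced learner to the next example can be computed in quasi-polynomial time. Under the Exponential Time Hypothesis, forcing proves *NP*-hardness for inputs of size $N$ with $N^\varepsilon$ letters, but not with $N^{o(1)}$ letters.

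## 1 Introduction

A *pattern* in the sense of Angluin [1] is a non-empty string of variables and of letters from an alphabet $\Sigma$. The language $L(\pi)$ of a pattern $\pi$ consists of the words obtained by replacing the variables by non-empty words, equal variables by equal words. The pattern languages are learnable in the limit from positive data in Gold's model [7]. The learner can be *consistent* (its hypothesis contains the data), *conservative* (it gives up a hypothesis only when the data contradict it) and *class-preserving* (its hypotheses are pattern languages). We call a learner with all three properties *strict*.

Stephan, Yoshinaka and Zeugmann [13] showed that over an infinite alphabet a strict polynomial-time learner exists only if $P=NP$. They present two words after which every strict learner must conjecture a certain pattern $\pi$. The learner's reaction to a third word $u$ then tells whether $u\in L(\pi)$. They ask whether hardness persists over a fixed finite alphabet, and they name the undecidability of inclusion as the obstacle to finding suitable small samples. Angluin [1] and Fernau, Manea, Mercaş and Schmid [5] also obtain hardness results for finding descriptive patterns. To our knowledge, all such *NP*-hardness results let the alphabet grow or require an output of maximum length.

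The samples in question are the characteristic sets (cf. Angluin [2]). A finite set $S\subseteq L(\pi)$ is *characteristic* for $\pi$ if $S\subseteq L(\rho)$ implies $L(\pi)\subseteq L(\rho)$ for every pattern $\rho$. Since inclusion is undecidable [6, 8], no algorithm finds such sets for all patterns. But this says nothing about their cardinality, nor about any particular family of patterns. A reduction needs only one hard family with small characteristic sets, and it is free to design that family with markers, padding and repetitions. So we ask:

*Which patterns have small characteristic sets over a finite alphabet?*

For weaker requirements, few examples suffice. The learner of Lange and Wiehagen [10] identifies a pattern from logarithmically many well-chosen words [14]. Mousawi and Zilles [11] study small "positive characteristic sets" of relational patterns, but these only have to satisfy a condition equivalent in existence to Angluin's tell-tale condition. Sato, Mukouchi and Zheng [12] describe characteristic sets when the competing languages are unions of regular pattern languages. Arenas, Barceló, Cofré and Kozachinskiy [3] prove an exponential lower bound for language generation, for specially constructed patterns and unfavourably chosen examples.

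The lower bounds below hold for every pattern and for the most favourable examples. Let $\Sigma$ have $q\geq 2$ letters. The following is shown.

- Every characteristic set of a pattern of length $n$ with $k$ variables has at least $2^{k^{1/3}/(q\log n)^{O(1)}}$ elements. If each variable occurs at most $f$ times, then $k^{1/3}$ can be replaced by $k/f$.
- If an input of size $N$ forces all strict learners to the same language, then their reaction to the next word can be computed in time $2^{(q\log N)^{O(1)}}$.
- This task is *NP*-hard for $q\le N^\varepsilon$. Under the Exponential Time Hypothesis it is not *NP*-hard for $q\le N^{o(1)}$.

Thus, under that hypothesis, no choice of patterns carries the method of [13] over to a fixed alphabet. Whether strict learning over a fixed alphabet is *NP*-hard for some other reason is not settled here.

## 2 The Size of Characteristic Sets

A word belongs to only finitely many pattern languages. Hence characteristic sets exist: take one word of $L(\pi)$, and add a word of $L(\pi)\setminus L$ for each pattern language $L\not\supseteq L(\pi)$ containing it.

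Throughout this section, $|\Sigma|=q\ge2$ and $\pi=\pi_1\cdots\pi_n$ is a pattern of length $n$. Logarithms written $\log$ have base 2, and
$$\lambda=\lfloor\log n\rfloor+1,\qquad C=6q^2\lambda .$$
No attempt is made to optimize the powers of $C$.

**Theorem 1.** *Let $\pi$ have $k\ge1$ variables, each occurring at most $f$ times, and let $S$ be characteristic for $\pi$. Then*
$$k\le C^{30}(\log|S|)^3\qquad\text{and}\qquad k\le f\,C^{26}\log|S| .$$

The proof constructs a pattern $\rho$ which expresses that a word passes at least one of a series of tests. One word of $L(\pi)$ fails all the tests. On the other hand, the tests can be chosen so that each is passed by a fixed fraction of the remaining sample. Most of the work goes into finding such tests in an arbitrary pattern.

Let $V$ be the set of words of length $n$ in $L(\pi)$. These correspond to the assignments of letters to the variables. For $d\ge2$, a *$d$-repeat* of a word $w$ is a pair of positions $(g,h)$ with $h-g\ge d$ and $w_g=w_h$. An interval of integers is *$d$-sure* if every $w\in V$ has a $d$-repeat with both positions in it. An interval containing a $d$-sure interval is $d$-sure.

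For an integer $\Delta\ge0$ put $R=(C^2+1)\Delta+1$. A *$\Delta$-test* is a triple $(d,s,t)$ with $d\ge 2$ and $1\le s<t\le n$, together with a set of variables called its *support*, such that the following holds.

- **(T1)** The intervals $[s+1,\,t]$ and $[s+1-R,\,t-R]$ are $d$-sure.
- **(T2)** There is an assignment of letters to the support such that no $w\in V$ extending it has a $d$-repeat in $[s+1-\Delta,\,t-1-\Delta]$.

A word $w\in V$ *passes* the test if it has a $d$-repeat in $[s+1,\,t-R]$. The test *lies in* an interval $J$ if $s,t\in J$.

One may think of reading a word from left to right according to a schedule. A word that passes a test gets $R$ positions ahead, and by (T1) it stays ahead. The word prepared in (T2) never gets more than $\Delta<R$ positions ahead. The next lemma turns this into a pattern. That pattern is essentially a subsequence query with gap constraints in the sense of [9].

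**Lemma 2.** *Let $(d_i,s_i,t_i)$, $1\le i\le r$, be $\Delta$-tests with pairwise disjoint supports and with $t_i<s_{i+1}$ for $i<r$. Then there is a pattern $\rho$ with $L(\pi)\not\subseteq L(\rho)$ and with the following property. If $w\in V$ passes one of the tests, then every word having $w$ as a subsequence is in $L(\rho)$.*

*Proof.* Let each $*$ stand for a new variable occurring only once, and put
$$\rho=*^{s_1}\;y_1*^{d_1-1}y_1\;*^{s_2-t_1}\;y_2*^{d_2-1}y_2\;\cdots\;y_r*^{d_r-1}y_r\;*^{n-t_r+R}.$$
A word $z$ is in $L(\rho)$ iff it has $d_i$-repeats $(g_i,h_i)$, $1\le i\le r$, with
$$g_1>s_1,\qquad g_{i+1}-h_i>s_{i+1}-t_i\quad(i<r),\qquad |z|-h_r\ge n-t_r+R. \tag{1}$$
Indeed, given a substitution, take the first positions of the two copies of the value of $y_i$. Conversely, given the repeats, substitute $z_{g_i}$ for $y_i$. Every block of stars is non-empty and can absorb the remaining letters. Condition (1) is preserved when letters are inserted into $z$.

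Let $w\in V$ pass test $a$. Choose the $i$-th repeat in $[s_i+1,t_i]$ for $i<a$, in $[s_a+1,t_a-R]$ for $i=a$, and in $[s_i+1-R,t_i-R]$ for $i>a$. Then (1) holds.

As the supports are disjoint, some $w^*\in V$ extends all the assignments given by (T2). Suppose that $w^*$ satisfies (1). If $g_i>s_i-\Delta$, then $h_i\ge t_i-\Delta$ by (T2), and so $g_{i+1}>s_{i+1}-\Delta$. By induction $h_r\ge t_r-\Delta>t_r-R$, which contradicts (1). Hence $w^*\notin L(\rho)$. $\square$

As an example, let $\pi=x_1\cdots x_n$. Then $(2,s,s+2q+1)$ is a $0$-test. A word fails it iff the positions $s+1,\dots,s+2q$ read $a_1a_1a_2a_2\cdots a_qa_q$ with distinct letters $a_i$. No word fails the tests at both $s$ and $s+1$. So each block of $2q+3$ positions offers a test that disposes of half of the remaining sample, and a characteristic set needs at least $2^{\lfloor n/(2q+3)\rfloor}$ words.

In the other direction, $\Sigma^n$ is characteristic for this pattern. A pattern generating $0^n$, $1^n$ and $01^{n-1}$ begins with a variable that occurs only once, so its language is closed under prefixing letters. Hence, for $f=1$, the second bound of Theorem 1 is optimal up to the factor $C^{26}$.

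In a general pattern, tests are obtained by extending a repeat-free interval as far as possible.

**Lemma 3.** *Let $d\ge2$, $\Delta\ge0$ and $E=C^2(R-1)$. Let $B=[b,b']$ contain $M=[m-E,m+E]$, and let $J=[b-1,\,b'+d+\Delta+1]\subseteq[1,n]$. Assume the following.*

*(a) Each of $B$ and $B+d$ carries only variables of $\pi$, and at most $C$ different ones.*

*(b) No variable occurs in both $M$ and $M+d$.*

*(c) The intervals $[b-\Delta-1,\,m+d]$ and $[m,\,b'+d+\Delta+1]$ are $d$-sure.*

*Then there is a $\Delta$-test lying in $J$, supported by the variables in $B\cup(B+d)$, which is passed by every $w\in V$ having a $d$-repeat in $[m,\,m+d+\Delta]$.*

*Proof.* For $i\le j$ in $B$ let
$$\Gamma(i,j)=\{(\pi_g,\pi_{g'+d}) : i\le g\le g'\le j\}.$$
This is a non-empty set of at most $C^2$ pairs of variables. Call it *colourable* if some assignment of letters gives different letters to the two members of each pair. A word $w\in V$ has no $d$-repeat in $[i,j+d]$ iff its assignment is such a colouring. In particular, $[i,j+d]$ is $d$-sure if $\Gamma(i,j)$ is not colourable.

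For $i\le m\le j$, the set $\Gamma(i,j)$ is determined by $\Gamma(i,m)$ and $\Gamma(m,j)$. It consists of these two sets and of all pairs made of a first component from $\Gamma(i,m)$ and a second component from $\Gamma(m,j)$.

We choose four positions $j_0,i_0,i,j$ in turn.

1. Two consecutive ones among the nested sets $\Gamma(m,\,m+e(R-1))$, $0\le e\le C^2$, coincide. So there is $j_0\ge m$ with $j_0+R-1\le m+E$ and $\Gamma(m,j_0)=\Gamma(m,j_0+R-1)$.
2. By (b), the set $\Gamma(m-E,j_0)$ is colourable with two letters. Let $i_0\le m-E$ be the least element of $B$ for which $\Gamma(i_0,j_0)$ is colourable.
3. We have $i_0+C^2\Delta\le m$. As in the first step, there is $i\ge i_0$ with $i+\Delta\le i_0+C^2\Delta$ and $\Gamma(i,m)=\Gamma(i+\Delta,m)$.
4. The set $\Gamma(i,j_0+R-1)=\Gamma(i,j_0)$ is colourable. Let $j\ge j_0+R-1$ be the greatest element of $B$ for which $\Gamma(i,j)$ is colourable.

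Put $s=i+\Delta-1$ and $t=j+d+\Delta+1$. Both are in $J$. The interval in (T2) is $[i,j+d]$, so (T2) holds.

Consider $[s+1,t]=[i+\Delta,\,j+d+\Delta+1]$. If $j=b'$, it is $d$-sure by (c). Otherwise it is $d$-sure because $\Gamma(i+\Delta,j+1)=\Gamma(i,j+1)$ is not colourable.

Next, $[i_0-\Delta-1,\,j_0+d]$ is $d$-sure, by (c) if $i_0=b$ and by the minimality of $i_0$ otherwise. Moreover,
$$s+1-R\le i_0+C^2\Delta-R=i_0-\Delta-1,\qquad t-R\ge j_0+d+\Delta .$$
Hence $[s+1-R,t-R]$ is $d$-sure, and (T1) holds. Finally, $[s+1,t-R]$ contains $[m,m+d+\Delta]$, which gives the assertion about passing. $\square$

A *battery* is a set of at most $q^2$ tests with a common $\Delta$ such that every $w\in V$ passes at least one of them. Its *support* is the union of their supports and is required to have at most $(q+1)C$ elements.

Batteries will be found one after another, each avoiding the variables used before. So let $Q\supseteq\Sigma$ be a set of symbols, and call the variables outside $Q$ *free*. Given an interval $J\subseteq[1,n]$, a *run* is a maximal interval that carries only free variables and lies in $J$ without its two end points. A run is *flanked by* $(a,a')\in Q^2$ if these are the symbols of $\pi$ immediately before and after it. All runs except possibly the first and the last are flanked.

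**Lemma 4.** *Let $F\geq1$. Assume that at most $F$ different pairs flank runs and that $J$ contains at least $FC^{23}$ different free variables. Then some battery lies in $J$, is supported by free variables occurring in $J$, and has $\Delta\in\{0,2,4,8,\dots,2^\lambda\}$.*

*Proof.* In each case we select $q+1$ positions and construct, for any two of them, a test that is passed whenever they carry the same letter. These $\binom{q+1}{2}\le q^2$ tests form a battery.

*Case 1: some run contains at least $C$ variables.* Take a subinterval $I=[p+1,p+\ell]$ of this run with exactly $C$ variables. The *depth* of $g\in I$ is $\min(g-p,\,p+\ell+1-g)$. For $0\le e<\lambda$, the positions of depth in $[2^e,2^{e+1})$ can be split into two intervals of at most $2^e$ positions each. Cut each of these into at most $q$ pieces of diameter less than $2^e/q$.

There are at most $2q\lambda$ pieces, so one of them contains at least $3q\ge2q+1$ variables. In this piece select $q+1$ pairwise non-adjacent positions carrying different variables.

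Let $g<h$ be two of them and $d=h-g$. Both have depth greater than $qd$, so $[h-qd,h]$ and $[g,g+qd]$ are contained in $I$. Each of these intervals contains $q+1$ positions at mutual distances at least $d$ and is therefore $d$-sure. Lemma 3 with $\Delta=0$, $m=g$ and $B=[p+1,p+\ell-d]$ gives the required test.

*Case 2: every run contains fewer than $C$ variables.* Choose one position in $J$ for each free variable occurring there. At least $(FC^{23}-2)/C-2\ge 2FC^{21}$ flanked runs contain a chosen position. In each of these runs keep one chosen position as its *mark*. Different marks carry different variables. We describe positions by their *offsets* from the mark, which are negative on the left side and positive on the right side.

The lengths of the two sides are rounded as follows. A number $x<C^6$ has *precision* $0$ and is left unchanged. For $x\ge C^6$, the precision is the largest power of two $\delta$ with $C^6\delta\le x$, and $x$ is rounded down to a multiple of $\delta$. The rounded value determines the precision, and there are at most $C^6(\lambda+1)\le C^7$ rounded values.

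Hence $2C^7$ marked runs have the same flanks, the same rounded number $u$ of positions left of the mark, and the same rounded number $v$ of positions right of it. Set the rightmost of these runs aside, and let $\mathcal P$ be the family of the others.

For two runs of $\mathcal P$ with marks $g<h$, a *link* is a pair of offsets $(\alpha,\beta)$ with $\pi_{g+\alpha}=\pi_{h+\beta}$. On a side of precision $\delta$, the flanks give a link with $|\alpha-\beta|\le\delta$. Its offsets are in $[-u-\delta-1,-u-1]$ on the left and in $[v+1,v+\delta+1]$ on the right.

Call the left side *exact* if any two runs of $\mathcal P$ have a link with $-u-1\le\alpha\le\beta\le0$. Call the right side *exact* if any two have a link with $0\le\alpha\le\beta\le v+1$. A side of precision $0$ is exact, and exactness is inherited by subfamilies.

As long as some side is not exact, carry out the following step on a non-exact side whose precision $\delta>0$ is largest. Divide the offsets of absolute value $1,\dots,C^6\delta$ on this side into $C$ consecutive *zones* of length $C^5\delta$. Going outwards from the mark of a run, one meets fewer than $C$ new variables. So the run has a zone all of whose variables also occur between the mark (included) and that zone. Keep a fraction of at least $1/C$ of $\mathcal P$ for which this zone is the same, say $Z$.

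Now take a maximal subfamily of runs whose sets of variables in $Z$ are pairwise disjoint. As in the sunflower argument of Erdős and Rado [4], there are two possibilities.

*(i) The subfamily has at most $q$ members.* Then some variable $y$ occurs in $Z$ in a fraction of at least $1/(qC)$ of the runs. Keep only these runs. In each of them, $y$ occurs both in $Z$ and between the mark and $Z$. Taking the smaller of the two offsets in the earlier run and the larger one in the later run gives a link with $\alpha\le\beta$. So the side has become exact, and we have kept a fraction of at least $C^{-3}$ of the family with which the step began.

*(ii) The subfamily has at least $q+1$ members.* In this case we finish the proof using $q+1$ of them. Put $\Delta=2\delta$, so that $E=2C^2(C^2+1)\delta$. Since $2(E+\delta)+1\le C^5\delta$, there is an offset $c$ with $[c-E-\delta,\,c+E+\delta]\subseteq Z$. Select the position with offset $c$ in each of the $q+1$ runs. For two of the runs, with marks $g<h$, put
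$$d=h-g-\delta,\qquad m=g+c,\qquad B=[g-u+\delta,\;g+v].$$
Then $d\ge u+v+2-\delta\ge2$, $M\subseteq B$ and $B+d=[h-u,\,h+v-\delta]$. The intervals $B$ and $B+d$ lie in the two runs, and $M$ and $M+d$ lie in their zones $Z$. This gives (a) and (b) of Lemma 3.

The intervals in (c) are
$$[g-u-\delta-1,\;h+c-\delta]\qquad\text{and}\qquad[g+c,\;h+v+\delta+1].$$
A link with $\alpha-\beta\le\delta$ gives a $d$-repeat $(g+\alpha,h+\beta)$ in every $w\in V$. On the side of $Z$, use the link given by the flanks. The other side is exact or has precision at most $\delta$. There, use the link given by exactness or by the flanks, respectively. The repeat from the left link lies in the first interval, and the repeat from the right link lies in the second. So (c) holds.

Finally, $h+v+\delta+1\in J$, because the run set aside lies beyond $h+v+1$ and has more than $\delta$ positions. Lemma 3 now yields a test lying in $J$. It is passed whenever $w_{g+c}=w_{h+c}$, since $h+c=m+d+\delta$.

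If (ii) never occurs, then after at most two steps both sides are exact and at least $C^7/C^6\ge q+1$ runs remain. Select the marks of $q+1$ of them. For two marks $g<h$, apply Lemma 3 with $\Delta=0$, $d=h-g$, $m=g$ and $B=[g-u,g+v]$. Here (b) holds because $\pi_g\ne\pi_h$, and (c) holds by exactness. $\square$

*Proof of Theorem 1.* A set with at most one word lies in a singleton pattern language. So $|S|\ge2$ and $\log|S|\ge1$.

Suppose that $r$ batteries as in Lemma 4 lie in disjoint intervals and have disjoint supports. At least $r/(\lambda+1)$ of them have the same $\Delta$. For each word of $S$, fix a substitution that produces it from $\pi$ and shorten every value to its first letter. This associates with the word a subsequence belonging to $V$.

Go through the batteries with the common $\Delta$. From each, choose a test passed by a fraction of at least $q^{-2}$ of the associated words that have passed no test chosen earlier. By Lemma 2, and since $S$ is characteristic, some word must be left at the end. Thus $|S|(1-q^{-2})^{r/(\lambda+1)}\ge1$, and
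$$r\le q^2(\lambda+1)\ln|S|\le \tfrac{C}{4}\log|S|. \tag{2}$$

Given $1\le T\le k$, cut $[1,n]$ into $T$ intervals, each containing the first occurrences of at least $\lfloor k/T\rfloor$ variables. Treat them from left to right, letting $Q$ consist of $\Sigma$ and the supports of the batteries found so far. The variables that first occur in the current interval are free. At most $T(q+1)C$ variables ever enter $Q$. Below, the case $T=0$ needs no construction.

For the first bound, take $T=\lfloor k^{1/3}/C^9\rfloor$. Then $|Q|\le TC^2$, so Lemma 4 applies to every interval with $F=T^2C^4$. By (2),
$$k^{1/3}/C^9<T+1\le C\log|S|.$$

For the second bound, take $T=\lfloor k/(fC^{25})\rfloor$. Skip an interval if it contains more than $2f(q+1)C$ occurrences of variables from the current $Q$. At most $T/2$ intervals are skipped. In any other interval, at most $q^2+4f(q+1)C\le fC^2$ pairs flank runs, so Lemma 4 applies with $F=fC^2$. By (2) we have $T\le\frac C2\log|S|$, and hence
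$$k/(fC^{25})<T+1\le C\log|S|. \qquad\square$$

## 3 Learning Theory

We now translate Theorem 1 into statements about learners. A *text* for a language lists exactly its words, in any order, possibly with repetitions and pause symbols. A *learner* is a computable map from finite sequences $\sigma$ of words and pause symbols to indices in a hypothesis space. It may withhold its conjecture until it has seen a word. It *learns* a language if, on every text for it, the indices converge to an index of that language. We write $\mathit{range}(\sigma)$ for the set of words in $\sigma$, and $\sigma\diamond u$ for $\sigma$ followed by $u$.

A *strict learner* learns all pattern languages over $\Sigma$ and is consistent, conservative and class-preserving. A sequence $\sigma$ with non-empty range *forces* $\pi$ if every strict learner outputs an index of $L(\pi)$ on $\sigma$.

A pattern is *descriptive* of a sample if its language is minimal among the pattern languages containing the sample. We use two known facts. Angluin [1] gave an algorithm that computes a descriptive pattern for every non-empty finite sample. By Theorem 2 of [13], every hypothesis of a strict learner is descriptive of the data seen so far.

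**Theorem 5.** *A sequence $\sigma$ with non-empty range forces $\pi$ if and only if $\mathit{range}(\sigma)$ is characteristic for $\pi$.*

*Proof.* Let $\mathit{range}(\sigma)$ be characteristic. The hypothesis of a strict learner on $\sigma$ contains $\mathit{range}(\sigma)$ and hence $L(\pi)$. Being descriptive, it equals $L(\pi)$.

For the converse, consider any learner that keeps its pattern while it is consistent and otherwise switches to a descriptive pattern. Such a learner is strict. Indeed, only finitely many pattern languages contain the first word, and an abandoned one never returns. The final hypothesis contains the target and is descriptive of a subset of the target, so it equals the target.

Now let $\sigma$ force $\pi$. By consistency, $\mathit{range}(\sigma)\subseteq L(\pi)$. Let $\rho$ be any pattern with $\mathit{range}(\sigma)\subseteq L(\rho)$. Every non-empty subset of $\mathit{range}(\sigma)$ has a descriptive pattern whose language is contained in $L(\rho)$. Store one for each subset in a finite table. Let the learner above use this table when it applies and Angluin's algorithm otherwise. Its hypothesis on $\sigma$ is contained in $L(\rho)$, and therefore $L(\pi)\subseteq L(\rho)$. $\square$

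Thus Theorem 1 bounds from below the number of examples needed to force any given pattern.

The same bound applies to *strong-monotonic* learners, whose hypotheses can only grow (cf. [15]). If such a learner learns all pattern languages, then its hypothesis on $\sigma$ is contained in every pattern language containing $\mathit{range}(\sigma)$. Whatever its hypothesis space and running time, it cannot be correct on a text for $L(\pi)$ before it has seen a characteristic set.

As in [13], the complexity of a learner $M$ is measured by the problem of deciding whether two of its outputs agree. Let *FORCED* be the following promise problem.

- An instance consists of a finite alphabet with $q\ge2$ letters, a sequence $\sigma$ which forces some pattern, and a word $u$.
- The question is whether $M(\sigma\diamond u)=M(\sigma)$ for a strict learner $M$.

The answer does not depend on $M$. If $\sigma$ forces $\pi$, then by consistency and conservativeness the answer is positive iff $u\in L(\pi)$. The hardness proof in [13] is a reduction to this problem.

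Let $N$ denote the size of an instance. Following [13], $W[1]\subseteq FPT^n$ means that the problems in $W[1]$, or equivalently *CLIQUE*, are non-uniformly fixed-parameter tractable. Part (a) of the next theorem is the new assertion. Parts (b) and (c) adapt arguments of [13] and show how far (a) can be improved.

**Theorem 6.**

*(a) FORCED can be solved in time $2^{(q\log N)^{O(1)}}$.*

*(b) For every $\varepsilon>0$, FORCED is NP-hard on the instances with $q\le N^\varepsilon$.*

*(c) If FORCED can be solved in polynomial time over some fixed alphabet, then $W[1]\subseteq FPT^n$.*

*Proof.* (a) Let $\sigma$ force $\pi$ and put $S=\mathit{range}(\sigma)$. By Theorem 5, $S$ is characteristic for $\pi$. We first recover $\pi$, up to renaming, in polynomial time.

Let $n$ be the least length of a word in $S$. Then $|\pi|\le n$. Since $S\subseteq L(x_1\cdots x_n)$, all words of $L(\pi)$ have length at least $n$, and so $|\pi|=n$.

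For $i<j$, let $\rho_{ij}$ arise from $x_1\cdots x_n$ by identifying $x_i$ and $x_j$. If $\pi_i=\pi_j$, then $S\subseteq L(\pi)\subseteq L(\rho_{ij})$. Conversely, $S\subseteq L(\rho_{ij})$ implies $L(\pi)\subseteq L(\rho_{ij})$. Then $w_i=w_j$ for all shortest words $w$ of $L(\pi)$, and as $q\ge2$, this gives $\pi_i=\pi_j$. In the same way, $\pi_i$ is the letter $a$ iff $S\subseteq L(x_1\cdots x_{i-1}\,a\,x_{i+1}\cdots x_n)$. All these inclusions can be checked in polynomial time by trying every placement of the repeated variable or of the letter.

As $n\le N$ and $|S|\le N$, Theorem 1 shows that $\pi$ has $k\le(q\log N)^{O(1)}$ variables. To decide whether $u\in L(\pi)$, try all of the at most $N^k$ choices for the lengths of their values.

(b) Deciding $u\in L(\pi)$ for given $u$ and $\pi$ over $\{0,1\}$ is *NP*-complete [1]. For each variable $x_i$ of $\pi$, add new letters $a_i$ and $b_i$ to the alphabet. This does not affect whether $u\in L(\pi)$. Let $v$ and $w$ arise from $\pi$ by the substitutions $x_i\mapsto a_i$ and $x_i\mapsto b_i$, respectively.

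A pattern $\rho$ generating both words contains no letter $a_i$. Take a substitution producing $v$ from $\rho$ and replace each $a_i$ in its values by $x_i$. The result maps $\rho$ to $\pi$, so $L(\pi)\subseteq L(\rho)$. By Theorem 5, the sequence $v\diamond w$ forces $\pi$. Appending polynomially many pause symbols ensures $q\le N^\varepsilon$.

(c) The proof of Theorem 1 in [13] gives, over two letters, patterns $\pi^{(k)}$ and a polynomial-time map $G\mapsto w_G$ such that the graph $G$ has a $k$-clique iff $w_G\in L(\pi^{(k)})$. For each $k$, fix a sequence $\sigma_k$ listing a characteristic set of $\pi^{(k)}$ over the given alphabet. The instances $(\sigma_k,w_G)$ decide the existence of a $k$-clique in polynomial time, with an exponent independent of $k$. $\square$

Composing a polynomial-time reduction with the algorithm of part (a) gives the following. It also covers Turing reductions whose queries satisfy the promise.

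**Corollary 7.** *Over a fixed alphabet, FORCED is not NP-hard unless every problem in NP can be solved in quasi-polynomial time. For any bound $q\le N^{o(1)}$ on the alphabet size, FORCED is not NP-hard unless every problem in NP can be solved in time $2^{n^{o(1)}}$, which would refute the Exponential Time Hypothesis.*

So, under that hypothesis, a proof that strict learning is *NP*-hard over a fixed alphabet cannot proceed by first fixing the learner's conjecture. It has to deal with inputs on which different strict learners conjecture different languages.

The cube root in the lower bound comes from the $|Q|^2$ possible flanks of a run. It disappears when the variables occur boundedly often, and we know of no pattern for which it is needed.

**Open Problem 8.** *Over a fixed alphabet with at least two letters, does every characteristic set of a pattern of length $n$ with $k$ variables have at least $2^{k/(\log n)^{O(1)}}$ elements?*
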